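\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\cE}{{\mathcal{E}}}
\newcommand{\cG}{{\mathcal{G}}}
\newcommand{\cT}{{\mathcal{T}}}
\newcommand{\cV}{{\mathcal{V}}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Push}{\mathrm{Push}}

\title{Finite time averaging by symmetric convex gossip: the optimal order of exchanges on every connected network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study $m$ agents on a connected undirected graph that must compute the exact average of their initial values. Each agent stores one number. Neighbors interact in pairs through a symmetric convex update, swaps included, following a schedule designed offline from the graph. We prove that on every such graph the minimum number of pairwise exchanges is $\Theta(m\log m+mD)$, where $D$ is the average distance between two agents. Our schedule uses at most $\frac12 m\log_2 m+160\,mD$ exchanges, and the coefficient $\frac12$ is sharp. No doubly stochastic iteration improves on this order in its number of messages, even for approximate averaging with error $1/4$.

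We also bound the number of rounds when disjoint pairs act simultaneously. Its minimum is of the order of a multicommodity flow parameter $\varphi$ whenever the graph has a spanning tree of maximum degree at most $\varphi/m^{\varepsilon}$, for a fixed $\varepsilon>0$. This covers all planar graphs of bounded degree. On the remaining graphs our bounds on rounds differ by at most a logarithmic factor.
\end{abstract}

\section{Introduction} \label{sec:intro}

Many distributed estimation and optimization methods require the agents of a network to average their local values while talking only to their neighbors. The standard tools are linear iterations \cite{xiao} and gossip algorithms \cite{boyd}, in which an agent has one partner at a time. Their update matrices are usually doubly stochastic. Every step then preserves the sum of the values and keeps them within their initial range, which makes it safe to interleave averaging with local computations.

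Such iterations normally converge only in the limit, but suitable time-varying weights can make them exact after finitely many steps. One then wants to know how much communication exactness requires on a given network. If the matrices need not be doubly stochastic, it is enough to gather the values along a spanning tree and send the result back; see \cite{hendrickx14} for the minimum time in that setting. In the doubly stochastic case, the known results concern either the worst network or particular ones.

In \cite{kogao,ko} it is shown that $O(m^2)$ weighted pairwise exchanges suffice on every connected graph with $m$ vertices, an order that is tight in the worst case. A quadratic bound for stochastic matrices with positive diagonals is given in \cite{hendrickx15}.
In \cite{shi} all pairs may communicate and the symmetric weight is $1/2$. Exact averaging is then possible only if $m$ is a power of two, and it takes $\frac12 m\log_2 m$ exchanges. The influence of the graph is explicitly left aside there.
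In \cite{janzer} the complete graph with arbitrary convex weights is treated in the language of lazy transpositions, and the optimum is placed between $\frac12 m\log_2 m$ and $\frac12 m\log_2 m+2m$.
In \cite{takezawa,nguyen} exact sequences are used for decentralized optimization, on topologies chosen by the designer.
Our starting point is \cite{falsone}, where the topology is prescribed and is a ring. A ring of $2n$ agents is averaged in the optimal number $n$ of gossip rounds, with weights $k/(k+1)$ in all rounds $k<n$. These weights approach $1$, so most exchanges are nearly swaps and serve mainly to carry values around the ring.

In this work we separate transport from mixing, and we determine the optimal number of exchanges on every connected graph up to an absolute constant. It is
\begin{equation*}
\Theta(m\log m+mD),
\end{equation*}
where $D$ is the average distance. The lower bound is elementary, and the main contribution is the schedule. Simulating the best schedule for the complete graph along shortest paths costs $O(mD\log m)$. We replace the product of $D$ and $\log m$ by their sum. To do so we stream the values down a suitable subtree and let them mix at its branch points, so that each value crosses the network only a bounded number of times. In particular, every network with logarithmic average distance, even a binary tree, needs only a constant factor more exchanges than the complete graph. When $D=o(\log m)$, the two optima are asymptotically equal.

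We then turn to rounds. We show that a flow parameter $\varphi$ plays the role that the diameter plays for rings. It gives the optimal order whenever some spanning tree has maximum degree at most $\varphi/m^\varepsilon$, with $\varepsilon>0$ fixed. For all other graphs the bounds are within a logarithmic factor, and we exhibit trees on which the extra factor in the upper bound is necessary. Throughout, schedules are designed with knowledge of the graph, and the weight $1$ is allowed.

Section~\ref{sec:setup} defines the model and the two graph parameters. Section~\ref{sec:solution} contains the bounds, first for exchanges and then for rounds. Section~\ref{sec:conclusions} lists what remains open.

\section{Problem setup} \label{sec:setup}

Let $\cG=(\cV,\cE)$ be a connected undirected graph with $\cV=\{1,\dots,m\}$ and $m>2$. Agent $i$ stores a single real estimate $x_i$, initially equal to $x_i(0)$. The target is $\bar x=\frac1m\sum_i x_i(0)$. An \emph{exchange} with weight $\alpha\in[0,1]$ on the edge $(i,j)$ is the simultaneous update
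\begin{equation}\label{eq:update}
\begin{aligned}
x_i&\gets(1-\alpha)x_i+\alpha x_j,\\
x_j&\gets(1-\alpha)x_j+\alpha x_i.
\end{aligned}
\end{equation}
An exchange with $\alpha=1$ is a \emph{swap}. A \emph{round} is a set of exchanges on pairwise disjoint edges, and a \emph{schedule} is a finite sequence of rounds. Its edges and weights may depend on $\cG$, but not on the initial values. A schedule is \emph{exact} if it ends with $x_i=\bar x$ for all $i$, whatever the initial values. We denote by $W(\cG)$ the minimum number of exchanges, and by $T(\cG)$ the minimum number of rounds, of an exact schedule.

Let $d(i,j)$ be the graph distance. The \emph{average distance} is
\begin{equation*}
D=\frac{1}{m(m-1)}\sum_{i\ne j}d(i,j)\ \ge 1 .
\end{equation*}
The \emph{flow number} $\varphi$ is the least number for which every ordered pair $(i,j)$ can be given a random path $\gamma_{ij}$ from $i$ to $j$, with at most $\varphi$ vertices, so that
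\begin{equation}\label{eq:flow}
\frac1m\sum_{i,j\in\cV}\Pr(z\in\gamma_{ij})\le\varphi\quad\text{for all }z\in\cV .
\end{equation}
This is a version with vertex capacities of a parameter from \cite{kolman}. It exceeds the diameter and is at most $m$. Logarithms are in base $2$, and constants in asymptotic notation are absolute unless a parameter is said to be fixed or bounded.

We shall use three standard devices.

\emph{Remote exchanges.} Update \eqref{eq:update} can be applied to the two ends of a path with $\ell$ edges by means of $2\ell-1$ exchanges, as in \cite{alon}. One value is brought next to the other by $\ell-1$ swaps, the exchange is performed, and the swaps are undone. All other estimates are restored.

\emph{Passes.} To \emph{average a set} of agents means to replace their estimates by their mean and to leave all others unchanged. Identify a set of $2^k$ agents with $\{0,1\}^k$. For a set $I$ of coordinates, the \emph{pass along $I$} averages each block of $2^{|I|}$ agents that agree outside $I$. A pass along one coordinate consists of $2^{k-1}$ disjoint remote exchanges with weight $1/2$. These one-coordinate passes are commuting projections, and their product over $I$ is the pass along $I$. Hence passes along sets that cover all coordinates average the whole set.

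\emph{Tokens.} We think of each estimate as written on a token, initially held by its owner. In our procedures some remote swaps are designated as \emph{moves}. A move interchanges two tokens together with their values. Every other operation is viewed through its net effect, as rewriting values on tokens that stay in place. Repeating the moves alone in reverse order returns every token to its owner with its latest value.

\section{Proposed solution} \label{sec:solution}

We first establish two obstructions to averaging. We then construct a schedule that matches them, and finally we consider the number of rounds.

\subsection{Lower bounds on the number of exchanges} \label{sec:lower}

The obstructions do not depend on the gossip constraint. Consider an iteration $x(k)=A_kx(k-1)$, $k=1,\dots,K$, whose matrices are nonnegative, doubly stochastic and independent of $x(0)$, with off-diagonal entries supported on $\cE$. Each nonzero off-diagonal entry counts as one \emph{message}. An exchange thus uses at most two messages.

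The entropy argument below is known for repeated averaging, see \cite{movassagh}, and the resulting bound $W\ge\frac12m\log m$ is proved in \cite{janzer}. We write $\Ent$ for Shannon entropy. For a mixture of probability vectors $p_j$ with weight vector $w$, we use
\begin{equation}\label{eq:mix}
0\le\Ent\Big(\sum_j w_jp_j\Big)-\sum_jw_j\Ent(p_j)\le\Ent(w).
\end{equation}

\begin{thm}[Mixing and transport]\label{thm:lower}
Suppose that such an iteration uses $M$ messages in total.
\begin{enumerate}
\item[(a)] If it is exact, then $M\ge\max\{m\log m,\,(m-1)D\}$.
\item[(b)] If $|x_i(K)-\bar x|\le1/4$ for all $i$ and all $x(0)\in[0,1]^m$, then $M\ge\max\{\frac12m\log m,\,\frac18mD\}$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $p_1,\dots,p_m$ be the rows of the product of the matrices applied so far, and set
\begin{equation*}
\Phi=\sum_i\Ent(p_i),\qquad \Psi=\sum_{i,l}p_i(l)\,d(i,l).
\end{equation*}
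Both quantities are initially zero.

\smallskip
{\bf Step 1:} Apply a matrix $A$ with $n_i$ nonzero off-diagonal entries in row $i$. The new rows are $p_i'=\sum_jA_{ij}p_j$. By \eqref{eq:mix} and the triangle inequality,
\begin{align*}
\Ent(p_i')&\le\log(1+n_i)+\sum_jA_{ij}\Ent(p_j),\\
\sum_lp_i'(l)d(i,l)&\le\sum_{j\ne i}A_{ij}+\sum_jA_{ij}\sum_lp_j(l)d(j,l).
\end{align*}
In both lines the first term on the right is at most $n_i$. Sum over $i$ and recall that the columns of $A$ sum to one. It follows that $\Phi\le M$ and $\Psi\le M$ at the end. In case (a) the final rows are uniform, so $\Phi=m\log m$ and $\Psi=(m-1)D$.

\smallskip
{\bf Step 2:} In case (b), taking indicator vectors as initial values shows that each final row is within $1/4$ of the uniform vector in total variation. Thus $\mu=\sum_l\min\{p_i(l),1/m\}\ge3/4$. The row is a mixture that gives weight $\mu$ to a probability vector with entries at most $1/(\mu m)$. By \eqref{eq:mix} and $m\ge3$,
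\begin{equation*}
\Ent(p_i)\ge\mu\log(\mu m)\ge\tfrac34\log\tfrac{3m}4\ge\tfrac12\log m .
\end{equation*}
Next, let $\rho_i$ be the least radius of a ball around $i$ containing more than $m/2$ agents. Any two such balls meet, so $d(i,j)\le\rho_i+\rho_j$ and $\sum_i\rho_i\ge mD/2$. At least $m/2$ agents are at distance $\rho_i$ or more from $i$, and $p_i$ gives them mass at least $1/4$. Therefore $\Psi\ge mD/8$.
\end{proof}

\subsection{A schedule with the optimal order of exchanges} \label{sec:upper}

The construction has three ingredients. The first averages a set of agents through a common center. A direct simulation of the passes would spend a swap on every useful exchange. We order the exchanges so that one operand is usually at the center already.

\begin{lem}[Averaging through a center]\label{lem:star}
Let $B$ be a set of $n=2^a$ agents and let $u\notin B$. Then $B$ can be averaged by at most $n(a/2+1)$ remote exchanges, each between $u$ and an agent of $B$.
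\end{lem}

\begin{proof}
Assume $a\ge1$. For bookkeeping, take a complete binary tree of depth $a$ and place the $n$ values of $B$ as chips on its root. A non-leaf node is \emph{ready} if it has at least two chips. To \emph{fire} it, replace two of its chips by two copies of their mean, and send one copy to each child.

Fire nodes in any order until none is ready. By induction on $j$, a node at depth $j$ receives $2^{a-j}$ chips, whose sum is $2^{-j}$ times the initial sum. Hence each leaf ends with one chip, equal to the mean, and there are $na/2$ firings.

We choose the order as follows. After firing a node, fire a ready child of that node if there is one. Otherwise the current \emph{run} ends, and a new run starts at a ready node of minimum depth.

We claim that a run can end only with the first firing of a node. Consider the $t$-th firing of a node $w$, with $t\ge2$. Parents of leaves fire only once, so the children of $w$ are not leaves. No earlier run started at a child of $w$, because after such a start no node of smaller depth can be ready again. So far, then, the children have fired only immediately after firings of $w$, at most once after each. They did not fire after the first one, when they held one chip each. Together they now hold at least $2t-2(t-2)=4$ chips, so one of them is ready. This proves the claim, and there are at most $n-1$ runs.

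At the start of a run, at most one swap brings an operand to $u$. Each firing is then a single exchange with weight $1/2$. Its two outputs are equal, so we may regard the one at $u$ as the chip sent to the child that fires next, and use it in that firing. A last swap returns the original value of $u$. The total is at most $na/2+n$.
\end{proof}

The second ingredient finds a regular structure inside an arbitrary tree. Call a rooted tree \emph{balanced} if, at every non-leaf vertex, the number of children is a power of two (possibly one) and their subtrees have equally many leaves. The number of leaves of a balanced tree is a power of two. Extracting a regular subtree at a polynomial loss is a familiar step in metric Ramsey theory \cite{bartal}.

\begin{lem}[Balanced subtree]\label{lem:subtree}
For every rooted tree with $n$ vertices and height at most $H$, there is a power of two $c$ with $c^2\ge n/3^H$ such that the following holds. For each power of two $N\le c$, the tree contains a balanced subtree with the same root and $N$ leaves.
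\end{lem}

\begin{proof}
A balanced tree with at least two leaves can be halved, by deleting half of the subtrees at its topmost vertex with more than one child. It is therefore enough to bound the maximum number $c(u)$ of leaves of a balanced subtree rooted at $u$.

We show that $n\le3^Hc(u)^2$ for the root $u$, by induction on $H$. This is clear if $u$ has no children. Otherwise, order the children so that $c(v_1)\ge c(v_2)\ge\cdots$. Take the first $2^t$ of them and halve their balanced subtrees until all have $c(v_{2^t})$ leaves. This gives $c(u)\ge2^tc(v_{2^t})$. Hence $c(v_j)\le2^{-t}c(u)$ for $2^t\le j<2^{t+1}$, and $\sum_jc(v_j)^2\le2c(u)^2$. By induction,
\begin{equation*}
n\le1+3^{H-1}\cdot2c(u)^2\le3^Hc(u)^2.\qedhere
\end{equation*}
\end{proof}

The third ingredient is Algorithm~\ref{algo:stream}. It uses a balanced tree $\cT$ whose vertices are distinct agents, but whose edges need not belong to $\cG$. The tokens of the set to be averaged enter at the root one at a time. Each vertex collects arriving tokens on its children, averages them when all children are occupied, and lets each child continue in the same way. Displaced tokens travel upwards unchanged, so no additional memory is needed.

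\begin{algorithm}[t]
\caption{Averaging a set $B$ on a balanced tree $\cT$ with root $o$ and $|B|$ leaves}
\label{algo:stream}
\begin{algorithmic}[1]
\STATE all tokens are initially unmarked
\WHILE{some token of $B$ is unmarked}
\IF{the token at $o$ is not an unmarked token of $B$}
\STATE move: swap it with an unmarked token of $B$ \label{line:fetch}
\ENDIF
\STATE mark the token at $o$ and call $\Push(o)$
\ENDWHILE
\STATE repeat all moves in reverse order, and stop \label{line:undo}
\STATE \textit{\% Procedure $\Push(u)$}
\IF{$u$ is not a leaf of $\cT$}
\STATE move: swap the token at $u$ with an unmarked token at a child of $u$ \label{line:down}
\IF{all children of $u$ hold marked tokens}
\STATE average the children of $u$ through $u$ (Lemma~\ref{lem:star}) \label{line:avg}
\STATE call $\Push(v)$ for each child $v$ of $u$
\ENDIF
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{lem}[Streaming]\label{lem:stream}
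Let $\cT$ be balanced, with root $o$, height at most $h$, and $N=2^a\ge2$ leaves. Suppose that, in $\cG$, each non-root vertex of $\cT$ is within distance $L$ of its parent and within distance $r$ of $o$. Then Algorithm~\ref{algo:stream} averages any set $B$ of $N$ agents using at most
\begin{equation}\label{eq:stream}
\sum_{i\in B}\Big[(2L-1)\Big(\frac a2+3h\Big)+4r+4d(o,i)\Big]
\end{equation}
exchanges. The set $B$ may intersect $\cT$.
\end{lem}

\begin{proof}
{\bf Step 1 (correctness):} Let $N_u$ be the number of leaves in the subtree of $u$. Suppose that no marked token initially lies strictly below $u$. Suppose also that $\Push(u)$ is called at most $N_u$ times, each time on a newly arrived marked token at $u$, and that nothing else affects the marked tokens strictly below $u$. We claim that:
\begin{enumerate}
\item[(i)] every call is well defined and, unless $u$ is a leaf, ends with an unmarked token at $u$;
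\item[(ii)] after call number $N_u$, these tokens occupy the leaves of the subtree of $u$, and all carry the mean of the values with which they arrived at $u$.
\end{enumerate}
This is trivial for a leaf. Let $u$ have $n$ children, each with $N_u/n$ leaves, and assume the claim for them. Divide the calls at $u$ into $N_u/n$ consecutive batches of $n$. If all children hold unmarked tokens when a batch starts, its calls fill them one by one. The last call averages them and invokes $\Push$ once at each child. If $N_u/n>1$, the children are not leaves, so by (i) they hold unmarked tokens again when the next batch starts. If $N_u/n=1$, there is no next batch. This proves (i) for $u$. Moreover, every child receives the sequence of batch means, whose mean is that of all the values received by $u$. This proves (ii).

At the root, (i) shows that line~\ref{line:fetch} only interchanges unmarked tokens, so the claim applies. All tokens of $B$ therefore acquire their mean, and no other token is rewritten. Line~\ref{line:undo} returns each token to its owner.

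\smallskip
{\bf Step 2 (cost):} Once marked, a token follows one path from the root to a leaf. Charge it for its moves in line~\ref{line:down} and for their repetition, at most $2h$ in all. At a vertex with $2^b$ children, charge it $b/2+1$ for line~\ref{line:avg}. The exponents $b$ along the path sum to $a$, so its total charge is at most $a/2+3h$. Each of these remote exchanges joins a parent to a child, and costs at most $2L-1$ exchanges.

It remains to count line~\ref{line:fetch}. An unmarked token of $B$ is never moved out of $\cT$, and one that starts outside $\cT$ stays with its owner until it is fetched. The move that fetches the token of $i$ thus spans a distance of at most $r+d(o,i)$. Together with its repetition, it costs at most $4r+4d(o,i)$.
\end{proof}

We can now state the main result.

\begin{thm}[Optimal number of exchanges]\label{thm:main}
For every connected graph with $m>2$ agents,
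\begin{equation*}
\tfrac12\max\{m\log m,\,(m-1)D\}\le W(\cG)
\end{equation*}
and
\begin{equation*}
W(\cG)\le\tfrac12m\log m+160\,mD .
\end{equation*}
In particular, $W(\cG)=\Theta(m\log m+mD)$.
\end{thm}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower}(a). We prove the upper bound.

\smallskip
{\bf Step 1 (reduction to powers of two):} Following \cite{janzer}, split the agents into groups whose sizes are the distinct powers of two in the binary expansion of $m$. We average each group, and then merge the groups in increasing order of size.

To merge two averaged sets with values $\xi$ and $\zeta$, let $\mu$ be the mean of their union. Each estimate has the form $\mu+\theta_i(\xi-\zeta)$, where the constants $\theta_i$ sum to zero and do not depend on the data. If $\theta_i>0>\theta_j$, a remote exchange with weight $\theta_i/(\theta_i-\theta_j)$ makes $\theta_i$ vanish. A merge thus needs no more remote exchanges than the size of the union. When the group of size $2^k$ is merged, the union has fewer than $2^{k+1}$ agents. All merges together therefore use at most $2m$ remote exchanges.

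Assign the agents to their roles in this scheme by a uniformly random bijection. Each remote exchange then has expected cost $2D-1$. Hence some assignment makes all merges cost at most $4mD$.

If $m<2^{10}$, average the groups by one-coordinate passes. The entire scheme has at most $7m$ remote exchanges, and the same argument gives $W(\cG)\le14mD$. From now on let $m\ge2^{10}$, and fix an assignment whose merges cost at most $4mD$.

\smallskip
{\bf Step 2 (choice of the tree):} Choose an agent $o$ with $\sum_id(o,i)\le mD$, and set
\begin{equation*}
r=\lfloor2D\rfloor,\quad H=\Big\lfloor\frac{\log m}4\Big\rfloor,\quad L=\Big\lceil\frac rH\Big\rceil,\quad h=\Big\lceil\frac rL\Big\rceil .
\end{equation*}
Since $H\ge2$, we have $\log m\le6H$. We also have $h\le H$, $L-1\le r/H$, and $Lh\le r+L\le2r$.

By Markov's inequality, at least $m/2$ agents lie within distance $r$ of $o$. We define a tree on them. Take a breadth-first tree of $\cG$ rooted at $o$, and let the new parent of $i\ne o$ be its ancestor at depth $L(\lceil d(o,i)/L\rceil-1)$. The new tree has height at most $h$, and each of its edges spans a distance of at most $L$.

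Since $3^H\le m^{2/5}$ and $m^{1/10}\ge2$, Lemma~\ref{lem:subtree} gives a power of two $c$ with
\begin{equation*}
c^2\ge\tfrac12m^{3/5}\ge m^{1/2}.
\end{equation*}
By Lemma~\ref{lem:stream}, any set $B$ of $2^a$ agents, with $2\le2^a\le c$, can be averaged at the cost \eqref{eq:stream}. The inequalities above bound this cost by
\begin{equation}\label{eq:block}
\sum_{i\in B}\Big[\frac a2+\frac{ar}H+16r+4d(o,i)\Big].
\end{equation}

{\bf Step 3 (four passes):} Consider a group of $2^k$ agents. Since $k\le\log m\le4\log c$, its coordinates can be partitioned into at most four sets of size at most $\log c$. Perform the corresponding passes, averaging the blocks one after another at the cost \eqref{eq:block}. Each agent belongs to at most four blocks, whose exponents $a$ sum to $k\le\log m\le6H$. Averaging all groups thus costs at most
\begin{equation*}
\sum_{i\in\cV}\Big[\frac{\log m}2+70r+16d(o,i)\Big]\le\frac{m\log m}2+156\,mD .
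\end{equation*}
Adding the merges completes the proof.
\end{proof}

\begin{rem}[Examples]
The optimum is $\Theta(m^2)$ on rings and paths, and $\Theta(m^{1+1/\nu})$ on cubic grids of fixed dimension $\nu$. It is $\Theta(m\log m)$ exactly when $D=O(\log m)$, as on expanders and complete binary trees. If $D=o(\log m)$, it is $(\frac12+o(1))m\log m$. On a ring of $2n$ agents the lower bound equals $n^2/2$, so the $n^2$ exchanges used in \cite{falsone} are optimal within a factor of two.
\end{rem}

\begin{rem}[The price of exactness]
By Theorems~\ref{thm:lower}(b) and~\ref{thm:main}, exact averaging by pairwise exchanges needs only a constant factor more messages than averaging with error $1/4$ by any doubly stochastic iteration as in Section~\ref{sec:lower}. The constant is the same for all connected graphs.
\end{rem}

\subsection{Number of communication rounds} \label{sec:rounds}

Algorithm~\ref{algo:stream} sends every value through one agent, and so it can be slow. To save rounds we use a different schedule, which averages many blocks at once in different parts of the network. It relies on the packet scheduling theorem of \cite{lmr}, in the form proved in \cite[Section~4]{rothvoss}.

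\begin{fact}\label{fact:lmr}
There is an absolute integer constant $\kappa$ with the following property. Let packets be assigned paths in a directed graph, each with at most $K$ arcs and no repeated arc, such that every arc lies on at most $K$ paths. Then all packets can be delivered within $O(K)$ steps so that at most $\kappa$ packets cross any arc in any step, and a packet that has left its source waits at most one step between consecutive arcs.
\end{fact}

Fact~\ref{fact:lmr} allows several packets at a vertex, whereas our agents hold one token each, as in routing via matchings \cite{alon,nenadov}. We let small connected sets of agents act as buffers.

\begin{lem}[Simultaneous remote exchanges]\label{lem:route}
In a connected graph, let disjoint pairs $\{a_i,b_i\}$ be joined by paths with at most $K$ vertices each, and let every vertex lie on at most $K$ of these paths. Then remote exchanges on all the pairs, with arbitrary weights in $[0,1]$, can be carried out in $O(K)$ rounds.
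\end{lem}

\begin{proof}
{\bf Step 1 (cells):} Put $q=9\kappa+2$. Choose a maximal family of disjoint connected sets of $q$ vertices, called \emph{depots}. The components of the remaining graph, called \emph{gaps}, have fewer than $q$ vertices, and no two gaps are adjacent. Depots and gaps together are the \emph{cells}. After contracting the cells and erasing loops, each path visits at most $K$ cells, and each cell lies on at most $qK$ paths.

Color the pairs greedily with $2q$ colors, so that two pairs of the same color never have endpoints in a common cell. It suffices to treat one color.

Replace each cell by an arc, join these arcs by further arcs according to the adjacency of cells, and apply Fact~\ref{fact:lmr} with one packet for each pair. Say that a packet \emph{enters} a cell when it crosses the arc of that cell. The resulting timetable has $O(K)$ steps. At most $\kappa$ packets enter a cell in any step, and successive entries of a packet are at most four steps apart.

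\smallskip
{\bf Step 2 (simulation):} Call the token of $a_i$ \emph{travelling} from its first move until its exchange has been performed. We simulate step $t$ of the timetable in two stages.
\begin{enumerate}
\item For each packet $i$ that enters a depot, move the token of $a_i$ to a vertex of that depot. The target vertices must be distinct, must not be endpoints of pairs of the current color, and must hold no travelling token at the start of the step.
\item For each packet $i$ that enters its last cell, perform the required remote exchange between the token of $a_i$ and the token at $b_i$.
\end{enumerate}
Enough targets exist. Indeed, gaps are not adjacent, so a packet reaches its next depot or its last cell within eight steps. A depot therefore holds at most $8\kappa$ travelling tokens at the start of a step. It contains at most two endpoints, and it receives at most $\kappa$ new tokens.

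By the choice of targets, the token of $b_i$ never moves, and the token of $a_i$ is moved only by packet $i$ until its exchange. The intended values are therefore combined. After the last step we repeat all moves in reverse order, which returns every token to its owner.

\smallskip
{\bf Step 3 (rounds):} The operations of one stage act on disjoint pairs of vertices. Each can be routed inside at most three consecutive cells, all entered by its packet during steps $t-8,\dots,t$. It takes at most $6q$ rounds and shares a cell with at most $27\kappa$ other operations of that stage. Greedy coloring splits the stage into $27\kappa+1$ classes, within which the operations use disjoint cells and run simultaneously. Each step, and its reversal, thus takes $O(1)$ rounds.
\end{proof}

\begin{thm}[Number of rounds]\label{thm:rounds}
Let $\cG$ be a connected graph with $m>2$ agents and a spanning tree of maximum degree $\Delta$. Put $R=\varphi+\log m$. There is an absolute constant $C$ such that
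\begin{equation}\label{eq:rounds}
\frac R3\le T(\cG)\le C\,R\,\frac{\log m}{\log(2+R/\Delta)} .
\end{equation}
In particular, if $\varphi\ge\Delta m^\varepsilon$ for a fixed $\varepsilon>0$, then $T(\cG)=\Theta(\varphi)$.
\end{thm}

\begin{proof}
{\bf Step 1 (lower bound):} Take an exact schedule with $T$ rounds. A round has at most $m/2$ exchanges, so $T\ge\log m$ by Theorem~\ref{thm:lower}(a).

Start a walker at a uniformly random agent. Whenever its current agent performs an exchange with weight $\alpha$, let it cross that edge with probability $\alpha$. Its position is uniform at all times, so it visits a given agent with probability at most $(T+1)/m$. By exactness, its first and last positions form a uniformly random pair. Let $\gamma_{ij}$ be its loop-erased trajectory, conditioned on this pair being $(i,j)$. These paths have at most $T+1$ vertices, and the left side of \eqref{eq:flow} is at most $T+1$. Hence $\varphi\le T+1$ and $R\le3T$.

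\smallskip
{\bf Step 2 (routing):} Any disjoint remote exchanges can be performed in $O(R)$ rounds. To see this, we use random intermediate vertices as in \cite{valiant}. Independently for each pair $\{a,b\}$, choose $w$ uniformly and join $a$ to $b$ inside $\gamma_{aw}\cup\gamma_{bw}$. Since all endpoints are distinct, \eqref{eq:flow} bounds the expected number of paths through a vertex by $\varphi$. By the Chernoff bound, this number exceeds $6R$ with probability at most $2^{-6R}<1/m$. For some outcome, Lemma~\ref{lem:route} therefore applies with $K=6R$.

Every permutation is a product of two involutions. As in \cite{alon}, it follows that any permutation of the estimates also takes $O(R)$ rounds.

\smallskip
{\bf Step 3 (a set of size $2^k$):} Let $k=\lfloor\log m\rfloor$ and $N=2^k$. We show that any set of $N$ agents can be averaged within the upper bound in \eqref{eq:rounds}. If $R<4\Delta$, then $k$ one-coordinate passes suffice, by Step~2. Otherwise, let $s$ be the largest power of two with $s^2\le R/\Delta$. Then $s\ge2$. Since $R\le2m$ and $\Delta\ge2$, we also have $s\le N$.

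We partition the spanning tree into connected pieces with between $s$ and $\Delta s$ vertices. Root it at a leaf, and repeatedly cut off a minimal subtree of descendants with at least $s$ vertices. Each such subtree has at most $1+(\Delta-1)(s-1)$ vertices. Add the remainder, which has fewer than $s$ vertices, to the last piece.

In a piece with $n$ vertices, select $\lfloor n/s\rfloor$ disjoint sets of size $s$, called \emph{slots}. There are at least $m/(2s)$ slots in all. Inside a piece, Lemma~\ref{lem:route} applies to any disjoint pairs with $K=n$. Working in all pieces at once, we can thus average any collection of slots by $\log s$ one-coordinate passes, in $O(\Delta s\log s)=O(R)$ rounds.

A pass along $\log s$ coordinates of the given set has $N/s\le m/s$ blocks. Split them into at most two batches that each fit into the slots. For each batch, permute its blocks into slots, average those slots, and undo the permutation. The pass takes $O(R)$ rounds. The $k$ coordinates can be covered by $\lceil k/\log s\rceil\le2k/\log s$ sets of size $\log s$. Finally, $2+R/\Delta<2+4s^2\le s^5$, which gives the required bound.

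\smallskip
{\bf Step 4 (all agents):} Suppose that $N<m<2N$. Average $\{1,\dots,N\}$, and then average $B=\{m-N+1,\dots,m\}$. The $m-N$ agents outside $B$ now share a value $\xi$, and those in $B$ share a value $\zeta$. The sum is preserved, so
\begin{equation*}
\bar x=\Big(1-\frac Nm\Big)\xi+\frac Nm\,\zeta .
\end{equation*}
Pair the agents outside $B$ with distinct agents of $B$, and perform remote exchanges with weight $N/m$ by Step~2. The agents outside $B$ now hold $\bar x$. Averaging $B$ once more gives $\bar x$ to all the others.
\end{proof}

\begin{rem}[Networks covered]\label{rem:covered}
Suppose that deleting a set $S$ of agents leaves only components of size at most $2m/3$. At least $m^2/3$ of the paths $\gamma_{ij}$ must meet $S$, so $\varphi\ge m/(3|S|)$. Thus $\varphi\ge m/3$ on trees, and $\varphi=\Omega(\sqrt m)$ on planar graphs, which have such separators of size $O(\sqrt m)$ \cite{lipton}. For fixed $\varepsilon>0$, we obtain $T(\cG)=\Theta(m)$ on trees of maximum degree at most $m^{1-\varepsilon}$. We obtain $T(\cG)=\Theta(\varphi)$ on planar graphs of maximum degree at most $m^{1/2-\varepsilon}$, and on bounded-degree graphs of diameter at least $m^\varepsilon$.
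\end{rem}

\begin{rem}[Weights]
This schedule uses only the weights $1$, $1/2$ and $N/m$. At the cost of a factor of three, all exchanges in a round can therefore be given the same weight, as in \cite{falsone}.
\end{rem}

The last factor in \eqref{eq:rounds} cannot be removed in general. A \emph{spider} consists of a center joined to one end of each of $\Delta\ge2$ disjoint paths, called legs. The proof below is related to the potential argument for matrix transposition in external memory \cite{aggarwal}.

\begin{thm}[Tightness of the upper bound]\label{thm:spider}
For the spider with $\Delta\ge2$ legs of $s\ge1$ vertices each, so that $m=\Delta s+1$,
\begin{equation*}
T(\cG)=\Theta\Big(\frac{m\log m}{\log(2+s)}\Big).
\end{equation*}
\end{thm}

\begin{proof}
By Remark~\ref{rem:covered}, $R=\Theta(m)$ and $R/\Delta=\Theta(s)$. Theorem~\ref{thm:rounds} gives the upper bound, and also the lower bound when $s>\sqrt m$.

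Let $s\le\sqrt m$. With the rows $p_i$ as in the proof of Theorem~\ref{thm:lower}, define
\begin{equation*}
F(B)=|B|\,\Ent\Big(\frac1{|B|}\sum_{i\in B}p_i\Big).
\end{equation*}
Let $o$ be the center, and let $\Phi$ be the sum of $F(\{o\})$ and of $F(B)$ over all legs $B$. Exchanges inside a leg do not change $\Phi$. An exchange between $o$ and a leg $B$ does not change $F(B\cup\{o\})$. Both before and after it, \eqref{eq:mix} gives
\begin{equation*}
0\le F(B\cup\{o\})-F(B)-F(\{o\})\le\log\big(e(s+1)\big).
\end{equation*}
A round contains at most one exchange involving $o$, so it increases $\Phi$ by at most $\log(e(s+1))$. An exact schedule raises $\Phi$ from $(m-1)\log s$ to $m\log m$, that is, by at least $\frac12m\log m$. The lower bound follows.
\end{proof}

Since $R\le2m$ always holds, the largest value of $T(\cG)$ over connected graphs with $m$ agents is $\Theta(m\log m)$. The star attains this order although its diameter is two.

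\section{Conclusions} \label{sec:conclusions}

For symmetric convex gossip with one stored value per agent, we have determined the number of exchanges needed for exact averaging on every connected graph, up to an absolute constant. At this precision the topology matters only through its average distance. We have also determined the order of the number of rounds whenever the flow number exceeds the maximum degree of some spanning tree by a fixed power of $m$.

Outside that range the number of rounds is not settled in general. On bounded-degree graphs with $\varphi=O(\log m)$, for instance, our bounds are $\Omega(\log m)$ and $O(\log^2m/\log\log m)$. Our schedules for exchanges and for rounds are different, and we have not determined the trade-off between the two costs. Both schedules use swaps, and we do not know whether the same orders can be reached with strictly positive self-weights.

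\end{document}
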